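# Efficient Estimation in the Joint Model of Survival and Longitudinal Data: A Correction and a Short Proof by Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a longitudinal marker and a survival time are modelled jointly, the estimator of the baseline hazard is defined only implicitly. Mohammad, Hirose, Surya and Yao (2021) state that the resulting profile likelihood estimator is asymptotically normal and efficient, with an explicit influence function. We show by an example that this influence function and its variance are incorrect in general. We then give a short proof of the corrected theorem, which yields the original statement whenever that statement is true. The proof rests on the strong concavity of the log-likelihood in the logarithm of the baseline hazard. It needs no empirical process theory, no compactness argument in function space and no smoothness of the covariate paths.

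## 1. Introduction

Many clinical studies follow a marker, measured with error, until the patient fails or is censored. The joint model of Wulfsohn and Tsiatis (1997) describes the marker by a linear mixed model and lets its error-free value enter a Cox model. It is usually fitted by the EM algorithm, with the baseline hazard left unspecified.

Zeng and Cai (2005) proved asymptotic normality and efficiency of the maximum likelihood estimator in models of this kind, and Zeng and Lin (2010) developed a general theory. Their route is to bound the estimated hazard, identify its limit by Helly's theorem, verify Donsker conditions and invert the information operator on a Banach space. Murphy and van der Vaart (2000) treat profile likelihoods under Donsker and no-bias conditions, while Hirose (2016) differentiates the implicit function. Mohammad et al. (2021), henceforth MHSY, propose a closed form for the efficient score and base their main result, Theorem 4, on it. Hsieh, Tseng and Wang (2006) had earlier warned that the implicit baseline estimator makes standard errors from the EM profile unreliable.

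Theorem 4 of MHSY cannot be proved as printed, because it is false. Their score omits a conditional covariance term, and their estimating equation omits the longitudinal score. In this paper we find the correct expansion both for their estimating equation and for the full profile score equation, and we prove that the latter is efficient. The printed conclusion holds exactly when their score happens to be the efficient score.

The simplification comes from one lower bound on the curvature of the log-likelihood. It gives uniqueness of the implicit estimator, existence of the least favourable direction, and a rate of convergence with no preliminary consistency proof for the hazard. One Taylor expansion then finishes the argument.

The bound is derived from the inequality of Brascamp and Lieb (1976). Concavity alone would follow from Prékopa (1973), and Fotakis et al. (2021) use a related inequality for coarsened Gaussian data. We also borrow the comparison estimator of Murphy (1994), the missing information calculation of Louis (1982), localisation by concavity as in Hjort and Pollard (1993), and the insertion of the least favourable direction into the likelihood equations (van der Vaart, 1998, Chapter 25).

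Section 2 describes the model, and Section 3 gives the estimators and theorems. Section 4 applies them to the counterexample, and Section 5 is a discussion. The Supplementary Materials at the end contain the proofs of Theorems 2–4.

## 2. Joint Model of Survival and Longitudinal Data

We observe $n$ independent and identically distributed subjects and usually omit the subject index. The design $X$ of a subject consists of jointly measurable covariate paths $x(t)$ and $z(t)$, baseline covariates $w$, scheduled measurement times $t_j$ and a censoring time $T^c$. The marker is

$$y_j=m(t_j)+\varepsilon_j,\qquad m(t)=x(t)'\beta+z(t)'b .$$

Here $b\sim N(0,D)$ with $D$ positive definite, and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. The variables $X,b,\varepsilon$ are independent. Given all three, the survival time $T^*$ has cumulative hazard

$$\int_0^t e^{\eta(u)}\,d\Lambda(u),\qquad \eta(t)=\gamma'w+\alpha m(t).$$

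The observation $O$ consists of $T=\min(T^*,T^c)$, $\delta=1\{T^*\le T^c\}$, the covariates and measurement times up to $T$, and the vector $y$ of measurements made up to $T$.

The parameter $\theta$ contains $(\alpha,\beta,\gamma)$, and also $\sigma$ and the free entries of $D$ if these are unknown. The law of $X$ does not involve $(\theta,\Lambda)$. The true value is $(\theta_0,\Lambda_0)$, with $\Lambda_0$ absolutely continuous. We assume throughout:

**A1.** Follow-up ends at $\tau$, so $T^c\le\tau$. Also $P(T\ge\tau)>0$ and $0<\Lambda_0(\tau)<\infty$.

**A2.** The covariates $x,z,w$ and the number of scheduled measurements are bounded.

These are the at-risk and boundedness conditions of MHSY. We have made explicit the end of follow-up, the noninformative design and the bound on the number of measurements, as Zeng and Cai (2005) do.

## 3. Estimation

Let $p_\theta(y,b)$ be the product of the Gaussian densities of $y$ given $b$ and of $b$. Put

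$$V(b)=\delta\eta(T)-\int_0^Te^{\eta}\,d\Lambda+\log p_\theta(y,b).$$

Write $\mathbb P_n$ for the sample average. For $\Lambda$ with positive jumps at the observed failure times and no other mass, the log-likelihood is

$$\ell_n(\theta,\Lambda)=\mathbb P_n\Big[\delta\log\Lambda\{T\}+\log\int e^{V(b)}db\Big].$$

The symbols $E_b$, $\operatorname{Var}_b$ and $\operatorname{Cov}_b$ refer to the E-step density, which is proportional to $e^V$ and depends on $(O,\theta,\Lambda)$. At the true value it is the conditional density of $b$ given $O$, and also given $(O,X)$.

This density has Gaussian tails, and all our integrands grow at most exponentially in $b$. We may therefore differentiate with respect to parameters under the integral sign:

$$\partial E_bU=E_b\,\partial U+\operatorname{Cov}_b(U,\partial V).\tag{3.1}$$

Let $N(t)=\delta1\{T\le t\}$ and $Y(t)=1\{T\ge t\}$, and define

$$d\mu=Ye^\eta d\Lambda,\qquad dM=dN-d\mu,\qquad R(t)=Y(t)E_be^{\eta(t)}.$$

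Subscripts $\theta,\Lambda$ are attached when needed.

Fix a closed ball $\Theta_0$ about $\theta_0$ on which $\sigma>0$ and $D$ is positive definite. Let $\mathcal N$ be the convex set of pairs $(\theta,\Lambda)$ with $\theta\in\Theta_0$ and $\Lambda$ a measure on $[0,\tau]$ of mass at most $\Lambda_0(\tau)+2$.

Positive constants $c,C$ may change from line to line, and $W$ denotes a variable of the form $e^{C(1+|y|)}$. All moments of $W$ are finite, since $|y|\le C(1+|b|+|\varepsilon|)$.

### 3.1. Baseline Hazard Estimation

For a bounded function $h$, put

$$Bh=E_b\int h\,dM,\qquad Q(h)=E_b\int h^2d\mu-\operatorname{Var}_b\int h\,d\mu .$$

Along the path $d\Lambda_s=e^{sh}d\Lambda$, differentiation gives

$$\partial_s\ell_n(\theta,\Lambda_s)=\mathbb P_nB_{\theta,\Lambda_s}h,\qquad \partial_s^2\ell_n(\theta,\Lambda_s)=-\mathbb P_nQ_{\theta,\Lambda_s}(h).\tag{3.2}$$

The stationarity condition, $\mathbb P_nB_{\theta,\Lambda}h=0$ for all $h$, is the implicit equation of the EM algorithm:

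$$d\Lambda(t)=\frac{\mathbb P_n\,dN(t)}{\mathbb P_nR_{\theta,\Lambda}(t)}.\tag{3.3}$$

We use the following inequality (Brascamp and Lieb, 1976, Theorem 4.1). Suppose a probability density on Euclidean space is proportional to $e^V$, where $V$ is $C^2$ and $H=-\nabla^2V$ is everywhere positive definite. Then every square-integrable $C^1$ function $f$ satisfies

$$\operatorname{Var}f\le E[\nabla f'H^{-1}\nabla f].$$

**Lemma 1.**

1. For each fixed $K>0$, we have $E_be^{K|b|}\le W$ on $\mathcal N$.
2. On $\mathcal N$, we have $Q(h)\ge Y(\tau)W^{-1}\int h^2d\Lambda$ for all bounded $h$.
3. Almost surely, (3.3) has exactly one solution $\hat\Lambda_\theta$ for each $\theta$. It maximises $\ell_n(\theta,\cdot)$ and is continuously differentiable in $\theta$.

**Proof.** (1) Up to a term free of $b$,

$$V=b'\xi-\tfrac12b'\Omega b-\int d\mu,\qquad \Omega=D^{-1}+\sigma^{-2}\sum_{t_j\le T}z(t_j)z(t_j)',$$

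where $|\xi|\le C(1+|y|)$ and $cI\preceq\Omega\preceq CI$. On the unit ball this expression is at least $-C(1+|y|)$, which bounds the normalising constant from below. Hence the E-step density is at most

$$\exp\{C(1+|y|)(1+|b|)-c|b|^2\}.$$

For a large constant $C_1$, this is at most $e^{-c|b|^2/2}$ when $|b|>C_1(1+|y|)$. Splitting the integral at that radius proves the claim.

(2) Write $|\mu|=\int d\mu$ and $G=\alpha^2\int zz'd\mu$. Choose a constant $A$ with $\alpha^2z(t)'Dz(t)\le A$. Then $G\preceq A|\mu|D^{-1}$ and $H=\Omega+G\succeq D^{-1}+G$, so

$$G\preceq\frac{A|\mu|}{1+A|\mu|}\,H.$$

Take $f=\int h\,d\mu$, so that $\nabla f=\alpha\int hz\,d\mu$, and put $a=H^{-1}\nabla f$. By Cauchy–Schwarz,

$$(a'\nabla f)^2\le a'Ga\int h^2d\mu\le\frac{A|\mu|}{1+A|\mu|}\,(a'\nabla f)\int h^2d\mu .$$

The Brascamp–Lieb inequality says that $\operatorname{Var}_bf\le E_b[a'\nabla f]$. Thus, for every $\theta$ and every finite $\Lambda$,

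$$Q(h)\ge E_b\frac{\int h^2d\mu}{1+A|\mu|}.\tag{3.4}$$

On $\mathcal N$ the right side is at least $Y(\tau)E_b[e^{-C(1+|b|)}]\int h^2d\Lambda$. Now apply Jensen's inequality and part (1).

(3) The failure times are almost surely distinct, and each failing subject is at risk at its own failure time. By (3.2) and (3.4), $\ell_n$ therefore has a negative definite Hessian in the logarithms of the jumps.

For existence we argue as Zeng and Cai (2005) do. Since $ue^{-u}\le\min(u,1/u)$, a failure with jump $\lambda$ contributes at most a constant times $\min(\lambda,1/\lambda)$ to the likelihood. Censored subjects contribute bounded factors. So a maximum exists, and by strict concavity it is the only stationary point. The finite-dimensional implicit function theorem gives differentiability. ∎

### 3.2. Score Functions

Put $\dot\eta=\partial_\theta\eta$ and $q=\partial_\theta\log p_\theta(y,b)$. The ordinary score for $\theta$ is $\dot\ell=E_b[\int\dot\eta\,dM+q]$. To treat two estimating equations together, fix $\kappa\in\{0,1\}$. For vector-valued $h$, define

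$$U^h=\int(\dot\eta-h)\,dM+\kappa q,\qquad \Psi^h=E_bU^h.$$

We study the equation

$$\mathbb P_n\Psi^h_{\theta,\hat\Lambda_\theta}=0.\tag{3.5}$$

By (3.3), **its left side does not depend on $h$**.

MHSY take $h=\mathbb P_n[YE_b\dot\eta e^\eta]/\mathbb P_nR$. With that choice, $\Psi^h$ is their survival score $S_s$ when $\kappa=0$ and their full score $S$ when $\kappa=1$. Thus (3.5) is the equation in their Theorem 4 when $\kappa=0$ and $\theta=(\alpha,\beta,\gamma)$. When $\kappa=1$, it is the stationarity equation of the profile log-likelihood $\ell_n(\theta,\hat\Lambda_\theta)$.

From now on, quantities without parameter subscripts are evaluated at the true value. Let

$$L_0(t)=E[Y(t)e^{\eta(t)}]=ER(t),\qquad L_1(t)=E[Y(t)\dot\eta(t)e^{\eta(t)}].$$

Both are bounded, $L_0\ge c$ by A1, and $E\,dN=L_0\,d\Lambda_0$. The function that MHSY call the efficient score, and its variance, are

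$$S^*=E_b\int(\dot\eta-L_1/L_0)\,dM,\qquad I_s^*=E[S^*S^{*\prime}].$$

For fixed bounded $h$, let $\dot\Psi^h$ be the derivative of $\Psi^h$ in $\theta$. By (3.1), its derivative in $\Lambda$ in the direction of a signed measure $\Delta$ is $\int k^h\,d\Delta$, where

$$k^h(t)=-Y(t)\Big\{E_b\big[(\dot\eta(t)-h(t))e^{\eta(t)}\big]+\operatorname{Cov}_b\big(U^h,e^{\eta(t)}\big)\Big\}.$$

We use the freedom in (3.5) to choose $h$ so that this kernel has mean zero.

**Theorem 1.** There is a bounded function $h^*$ such that $Ek^{h^*}(t)=0$ for every $t$, that is,

$$h^*(t)=\frac{L_1(t)}{L_0(t)}+\frac{E\big[Y(t)\operatorname{Cov}_b(U^{h^*},e^{\eta(t)})\big]}{L_0(t)}.\tag{3.6}$$

The function $\tilde S=\Psi^{h^*}$ is orthogonal to $Bg$ for all $g\in L^2(\Lambda_0)$, and

$$-E\dot\Psi^{h^*}=J:=E[\tilde S\dot\ell'].$$

When $\kappa=1$, $\tilde S$ is the efficient score $\tilde\ell$, and $J$ is the efficient information $\tilde I=E[\tilde\ell\tilde\ell']$.

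**Proof.** Given $(X,b)$, the process $M$ is a martingale with predictable variation $\mu$. Its integrals with integrands depending only on $(X,b)$ are uncorrelated with $q$. Indeed, $q$ is the sum of a function of $b$ and a term that is centred given $(X,b,T,\delta)$.

Take bounded $h$ and $g$, and differentiate at $s=0$ along $\theta_0+sa$ and $(1+sg)d\Lambda_0$. The complete-data score is

$$Z=\partial_sV+\delta g(T)=\int(a'\dot\eta+g)\,dM+a'q,$$

and

$$\partial_sU^h=\int\partial_s\dot\eta\,dM-\int(\dot\eta-h)(a'\dot\eta+g)\,d\mu+\kappa\,\partial_sq.$$

The martingale isometry and the Gaussian information identity $E\partial_\theta q=-E[qq']$ give $E\partial_sU^h=-E[U^hZ]$. By (3.1), it follows that $E\partial_s\Psi^h=-E[E_bU^h\,E_bZ]$. Written out, this is

$$E\dot\Psi^h=-E[\Psi^h\dot\ell'],\qquad \int Ek^h(t)\,g(t)\,d\Lambda_0(t)=-E[\Psi^hBg].\tag{3.7}$$

The second identity extends to $h\in L^2(\Lambda_0)$ by continuity.

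Next, the isometry and the conditional variance formula give $E(Bg)^2=EQ(g)$. By Lemma 1(2) and A1,

$$c\int g^2d\Lambda_0\le E(Bg)^2\le C\int g^2d\Lambda_0.$$

These bounds extend to $L^2(\Lambda_0)$, so $B$ has closed range. Let $Bh^*$ be the componentwise projection of $\Psi^0$ on that range. Then $\tilde S=\Psi^0-Bh^*$ is orthogonal to the range, and (3.7) gives (3.6) for $\Lambda_0$-almost every $t$.

The right side of (3.6) is bounded in $t$ by Cauchy–Schwarz. Redefine $h^*$ to equal it everywhere. This leaves $U^{h^*}$ unchanged almost surely, so (3.6) now holds for every $t$. The first identity in (3.7) gives the formula for $J$.

Finally, $E[\tilde S\mid X]=E[U^{h^*}\mid X]=0$, so $\tilde S$ is also orthogonal to the scores for the law of $X$. When $\kappa=1$, it is therefore the residual of $\dot\ell$ after projection on all nuisance scores. This is the definition of $\tilde\ell$, and orthogonality gives $J=\tilde I$. ∎

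The last term of (3.6) is the one missing in MHSY. For their full score $S=\dot\ell-B(L_1/L_0)$, orthogonality gives

$$E[SS']=\tilde I+E[(S-\tilde\ell)(S-\tilde\ell)'].\tag{3.8}$$

### 3.3. Asymptotic Normality of the MLE

Define a comparison measure and a rate by

$$d\nu_n=\frac{\mathbb P_n\,dN}{L_0},\qquad \rho_n(\theta)=n^{-1/3}+|\theta-\theta_0|.$$

In Theorems 2 and 3, the $O_p$ bounds are uniform over $|\theta-\theta_0|\le\epsilon_n$, for any deterministic sequence $\epsilon_n\to0$.

**Theorem 2.** In total variation, $\|\hat\Lambda_\theta-\nu_n\|_{TV}=O_p(\rho_n(\theta))$.

**Theorem 3.** The left side of (3.5) equals

$$\mathbb P_n\tilde S-J(\theta-\theta_0)+O_p(\rho_n(\theta)^2).$$

**Theorem 4.**

1. If $J$ is invertible, then (3.5) has a consistent sequence of roots, with probability tending to one. Every consistent sequence of roots satisfies
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}\tilde S(O_i)+o_p(1)\ \xrightarrow{D}\ N\big(0,\,J^{-1}E[\tilde S\tilde S'](J^{-1})'\big).$$
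2. If $\tilde I$ is invertible, every consistent root of the full profile score equation ($\kappa=1$) is semiparametrically efficient. Its influence function is $\tilde I^{-1}\tilde\ell$ and its limit law is $N(0,\tilde I^{-1})$.
3. Let $\kappa=0$ and $\theta=(\alpha,\beta,\gamma)$, and let $I_s^*$ be invertible. MHSY conclude that consistent roots are asymptotically linear with efficient influence function $(I_s^*)^{-1}S^*$. This conclusion holds if and only if $S^*=\tilde\ell$ almost surely.

The three theorems are proved in the Supplementary Materials.

## 4. Application

We apply Theorem 4 to a model in which the conclusion of MHSY fails. Let $w$ and $\zeta$ be independent Bernoulli$(1/2)$ variables, and set

$$x(t)=\zeta t,\qquad z(t)=w,\qquad T^c=\tau=1,\qquad \Lambda_0(t)=t.$$

Let $\sigma=D=1$ be known, and take $\theta_0=(\alpha_0,\beta_0,\gamma_0)=(1,0,0)$ in the parameter set $[-2,2]^3$. There is one measurement, at time zero, so $y=wb+\varepsilon$. At the true value,

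$$\eta(t)=wb,\qquad \dot\eta(t)=(wb,\ \zeta t,\ w)'.$$

Since $x(0)=0$, we have $q=0$. The two estimating equations therefore coincide, and $S^*=S$.

**The information is invertible.** Suppose $a'\tilde\ell=0$ almost surely, and put $g=a'h^*$. Given $w=0$ and $\zeta$, the variance of $a'\tilde\ell$ is

$$\int_0^1(a_2\zeta t-g(t))^2e^{-t}dt.$$

Taking $\zeta=0$ and then $\zeta=1$ shows that $g=0$ almost everywhere and $a_2=0$. On $\{w=1,\delta=1\}$ we are left with

$$E_b[(a_1b+a_3)(1-Te^b)]=0.$$

The left side is continuous in $(T,y)$, whose law on this event has full support in $[0,1]\times\mathbb R$. So it also vanishes at $T=0$, where it equals $a_1(y+1)/2+a_3$. Hence $a=0$. Thus $\tilde I$ is invertible, and so is $I_s^*$ by (3.8).

**The function $S^*$ is not the efficient score.** Let $\bar w$ be the third coordinate of $L_1/L_0$. Then $1-\bar w(t)=e^{-t}/(2L_0(t))>0$. The third coordinate of $S^*$ is $S_3^*=E_bU$, where $U=\int(w-\bar w)\,dM$.

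The nuisance score for the constant function is $B1=E_bM(1)$, with $M(1)=\delta-Te^{wb}$. The isometry and the definition of $\bar w$ give $E[UM(1)]=0$. Therefore

$$E[S_3^*\,B1]=-E\operatorname{Cov}_b(U,M(1))=-E\Big[w\,T\operatorname{Var}_b(e^b)\int_0^T(1-\bar w(t))\,dt\Big]<0.$$

Since $\tilde\ell$ is orthogonal to $B1$, we have $S^*\ne\tilde\ell$.

**Conclusion.** By Theorem 4, the estimating equation of MHSY has consistent roots, and their limit law is $N(0,\tilde I^{-1})$. By (3.8),

$$(I_s^*)^{-1}\preceq\tilde I^{-1},\qquad (I_s^*)^{-1}\ne\tilde I^{-1}.$$

So the limit law $N(0,(I_s^*)^{-1})$ asserted by MHSY is wrong.

**Remark.** The example satisfies the other conditions of MHSY. The empirical distribution function is $\sqrt n$-consistent, and for each $b$ the conditional likelihood $p(T,\delta\mid b)$ is bounded away from zero.

That lower bound cannot be required uniformly in $b$ without making their assumptions inconsistent. The function $\log p(T,\delta\mid b)$ is concave in $b$, so a uniform lower bound would make it constant. This forces $\alpha_0zY=0$ almost everywhere. If $\alpha_0=0$, the $\beta$ block $S_\beta^*$ vanishes. Otherwise $S_\alpha^*=\beta_0'S_\beta^*/\alpha_0$. In both cases $I_s^*$ is singular.

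## 5. Discussion

The profile likelihood estimator is efficient, but its least favourable direction solves (3.6) and need not equal $L_1/L_0$. By (3.8), using $L_1/L_0$ in the full score overstates the information whenever the two differ.

The curvature bound (3.4) replaces the boundedness, compactness and operator inversion steps of earlier proofs. It uses the Gaussian law of $b$ and the linearity of $\eta$ in $b$, so the argument does not cover all the models of Zeng and Lin (2010).

Like Theorem 4 of MHSY, our theorem concerns consistent roots. For consistency of the global maximiser and weak convergence of the estimated cumulative hazard, under further identifiability and smoothness conditions, see Zeng and Cai (2005).

## Supplementary Materials

Here $h=h^*$, and we drop the superscript from $U$, $\Psi$ and $k$.

### S.1. Two Elementary Lemmas

Let $v(t)\in\mathbb R^p$ list the coordinates of $x(t)$, $z(t)$ and $h^*(t)$, scaled by a constant so that each lies in $[-1/2,1/2]$. For a signed measure $\Delta$, define in multi-index notation

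$$\|\Delta\|_O=\sum_{j\in\mathbb N_0^p}\Big|\int_0^Tv(t)^j\,d\Delta(t)\Big|\le2^p\|\Delta\|_{TV}.$$

Let $g$ be an entire function on $\mathbb C^p$. By Cauchy's estimate, its Taylor coefficients are bounded by its maximum modulus $\|g\|$ on the unit polydisc. Hence

$$\Big|\int_0^Tg(v(t))\,d\Delta(t)\Big|\le\|g\|\,\|\Delta\|_O.\tag{S.1}$$

This inequality is why the covariate paths need no smoothness.

**Lemma 2.** We have $|\dot\Psi|+|k(t)|+R(t)\le W$ for all $t$. Moreover, let $(\theta,\Lambda)\in\mathcal N$ and $r=|\theta-\theta_0|+\|\Lambda-\Lambda_0\|_O$. Then

$$\sup_t|R_{\theta,\Lambda}(t)-R(t)|\le Wr,$$

$$\Big|\Psi_{\theta,\Lambda}-\tilde S-\dot\Psi(\theta-\theta_0)-\int k\,d(\Lambda-\Lambda_0)\Big|\le Wr^2.$$

**Proof.** The first assertion follows from (3.1) and Lemma 1(1).

Parametrise the segment from $(\theta_0,\Lambda_0)$ to $(\theta,\Lambda)$ linearly by $s\in[0,1]$. Each of $U$, $V$ and $e^{\eta(t)}$ has the form

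$$f_\theta+\int_0^Tg_\theta(v(u))\,d\Lambda(u),$$

where $f_\theta$ is free of $\Lambda$, and $g_\theta$ is a polynomial times the exponential of an affine function. The functions $f_\theta$, $g_\theta$ and their first two $\theta$-derivatives are bounded by $We^{C|b|}$, with $g_\theta$ measured on the unit polydisc.

By (S.1), the $l$th derivatives in $s$ of $U$, $V$ and $e^{\eta(t)}$ are then bounded by $We^{C|b|}r^l$ for $l=0,1,2$. Apply (3.1) once to $R$ and twice to $\Psi$, and use Lemma 1(1). This gives $|\partial_sR(t)|\le Wr$ and $|\partial_s^2\Psi|\le Wr^2$ along the segment. Taylor's theorem completes the proof. ∎

**Lemma 3.** The three quantities

$$\max_i|\mathbb P_nR(T_i)-L_0(T_i)|,\qquad \max_i|\mathbb P_nk(T_i)|,\qquad \max_i\|\nu_n-\Lambda_0\|_{O_i}$$

are $O_p(n^{-1/3})$. Also $\int\mathbb P_nk\,d(\nu_n-\Lambda_0)=O_p(n^{-1})$.

**Proof.** Suppose that $Ef(o,O)=0$ and $|f(o,O)|\le W(O)$ for every $o$. Given $O_i$, the terms $f(O_i,O_l)$ with $l\ne i$ are independent and centred. Expanding the sixth power of their sum, and adding the single diagonal term, gives $E|\sum_lf(O_i,O_l)|^6\le Cn^3$. Summing over $i$, we get

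$$E\max_i\Big|\frac1n\sum_lf(O_i,O_l)\Big|\le(Cn\cdot n^{-3})^{1/6}\le Cn^{-1/3}.\tag{S.2}$$

The first two bounds follow, because $ER(t)=L_0(t)$ and $Ek(t)=0$ for every $t$. For the third, apply (S.2) to the uniformly bounded centred functions

$$f_j(O_i,O_l)=2^{|j|}\int_0^{T_i}v_i^j\,\Big(\frac{dN_l}{L_0}-d\Lambda_0\Big),$$

and sum over $j$ with weights $2^{-|j|}$.

The last integral equals $n^{-2}\sum_{i,l}f_{il}$, where $f_{il}=\int k_i\,(dN_l/L_0-d\Lambda_0)$ and $|f_{il}|\le W(O_i)$. For $i\ne l$, this variable is centred given either $O_i$ or $O_l$. So off-diagonal terms with different unordered index pairs are uncorrelated, and their sum has second moment $O(n^2)$. The diagonal sum is also $O_p(n)$. ∎

### S.2. Proof of Theorem 2

Take $W$ from Lemma 1(2). By the law of large numbers and A1, there is $c_0>0$ such that, with probability tending to one,

$$\nu_n(\tau)\le\Lambda_0(\tau)+1,\qquad \mathbb P_n[Y(\tau)/W]\ge c_0.$$

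We work on this event. By Lemmas 2 and 3,

$$\xi:=c_0^{-1}\max_i|L_0(T_i)-\mathbb P_nR_{\theta,\nu_n}(T_i)|=O_p(\rho_n(\theta)).$$

We may therefore also assume that $\xi\le1/4$ and $10\xi\nu_n(\tau)<1$ for all $|\theta-\theta_0|\le\epsilon_n$.

The measures $\hat\Lambda_\theta$ and $\nu_n$ have the same atoms. Write $d\hat\Lambda_\theta=e^ud\nu_n$ and $\phi(s)=\ell_n(\theta,e^{su}\nu_n)$. Then $\phi$ is concave, $\phi'(1)=0$, and

$$\phi'(0)=\int u\,(L_0-\mathbb P_nR_{\theta,\nu_n})\,d\nu_n\le c_0\xi\int|u|\,d\nu_n.$$

The integral $\int|e^{su}-1|\,d\nu_n$ is continuous and nondecreasing in $s$. Let $s_1$ be the largest $s\in[0,1]$ at which it is at most $1$. For $s\le s_1$ the path lies in $\mathcal N$. Since $\phi'(s_1)\ge0$, formula (3.2) and Lemma 1(2) give

$$\phi'(0)\ge-\int_0^{s_1}\phi''(s)\,ds\ge c_0\int u\,(e^{s_1u}-1)\,d\nu_n.$$

With $\bar u=s_1u$, the last two displays imply

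$$\int|\bar u|\,\big(|e^{\bar u}-1|-\xi\big)\,d\nu_n\le0.\tag{S.3}$$

For every real $a$ and $0\le\xi\le1/4$,

$$|a|\,\big(|e^a-1|-\xi\big)\ge\tfrac12\xi|e^a-1|-5\xi^2.\tag{S.4}$$

Indeed, if $|e^a-1|\ge2\xi$, then $|a|\ge\log(1+2\xi)\ge\xi$ and the bracket is at least $|e^a-1|/2$. Otherwise $|a|\le4\xi$, so the left side is at least $-4\xi^2$ and the right side is at most $-4\xi^2$.

Combining (S.3) and (S.4) yields

$$\int|e^{\bar u}-1|\,d\nu_n\le10\,\xi\,\nu_n(\tau)<1.$$

(If $\xi=0$, this follows from (S.3) alone.) By continuity $s_1=1$, so the left side is $\|\hat\Lambda_\theta-\nu_n\|_{TV}$. ∎

### S.3. Proof of Theorem 3

By Theorem 2 and Lemma 3, $(\theta,\hat\Lambda_\theta)\in\mathcal N$ with probability tending to one, and $\max_i\|\hat\Lambda_\theta-\Lambda_0\|_{O_i}=O_p(\rho_n)$. Averaging Lemma 2 gives

$$\begin{aligned}\mathbb P_n\Psi_{\theta,\hat\Lambda_\theta}={}&\mathbb P_n\tilde S+(\mathbb P_n\dot\Psi)(\theta-\theta_0)\\&+\int\mathbb P_nk\,d(\hat\Lambda_\theta-\nu_n)+\int\mathbb P_nk\,d(\nu_n-\Lambda_0)+O_p(\rho_n^2).\end{aligned}$$

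By Theorem 1 and Chebyshev's inequality, $\mathbb P_n\dot\Psi=-J+O_p(n^{-1/2})$. The first integral is bounded in norm by

$$\max_i|\mathbb P_nk(T_i)|\;\|\hat\Lambda_\theta-\nu_n\|_{TV}=O_p(n^{-1/3}\rho_n).$$

The second is $O_p(n^{-1})$ by Lemma 3. All the resulting errors are $O_p(\rho_n^2)$. ∎

### S.4. Proof of Theorem 4

(1) For a consistent root, choose $\epsilon_n\to0$ with $P(|\hat\theta_n-\theta_0|\le\epsilon_n)\to1$. Theorem 3 gives

$$J(\hat\theta_n-\theta_0)=\mathbb P_n\tilde S+O_p\big(n^{-2/3}+|\hat\theta_n-\theta_0|^2\big).$$

The function $\tilde S$ is centred and square integrable, and $J$ is invertible. Hence $\hat\theta_n-\theta_0=O_p(n^{-1/2})$, and the remainder is $O_p(n^{-2/3})$. The central limit theorem gives the limit law.

For existence, consider the map $\theta\mapsto\theta+J^{-1}\mathbb P_n\Psi_{\theta,\hat\Lambda_\theta}$ on the ball $|\theta-\theta_0|\le n^{-1/3}$. It is continuous by Lemma 1(3), and it equals $\theta_0+O_p(n^{-1/2})$ uniformly by Theorem 3. With probability tending to one it maps the ball into itself. Brouwer's fixed point theorem then gives a root in the ball.

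(2) By Theorem 1, $J^{-1}\tilde S=\tilde I^{-1}\tilde\ell$, which is the efficient influence function. An estimator that is asymptotically linear in this function is regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25).

(3) Suppose $S^*=\tilde\ell$. Then $S^*-\tilde S=B(h^*-L_1/L_0)$ lies in the range of $B$ and is also orthogonal to it. Hence $\tilde S=S^*$ and $J=E[\tilde\ell\dot\ell']=\tilde I=I_s^*$. Part (1) now gives the conclusion of MHSY.

Conversely, suppose $(I_s^*)^{-1}S^*$ is the efficient influence function $\tilde I^{-1}\tilde\ell$. Comparing variances gives $I_s^*=\tilde I$, and so $S^*=\tilde\ell$. ∎

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

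Fotakis, D., Kalavasis, A., Kontonis, V. and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. arXiv:2108.09805.

Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. *Bernoulli* **22**, 589–614.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Hsieh, F., Tseng, Y.-K. and Wang, J.-L. (2006). Joint modeling of survival and longitudinal data: likelihood approach revisited. *Biometrics* **62**, 1037–1043.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B* **44**, 226–233.

Mohammad, K. A., Hirose, Y., Surya, B. and Yao, Y. (2021). Efficient estimation for the joint model of survival and longitudinal data. arXiv:2106.04142.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* **22**, 712–731.

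Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood (with discussion). *J. Amer. Statist. Assoc.* **95**, 449–485.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* **53**, 330–339.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. *Ann. Statist.* **33**, 2132–2163.

Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. *Statist. Sinica* **20**, 871–910.
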